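# A short proof of the representation theorem for norm observable operator models

Claude

*Autonomous unpublished manuscript*

## Summary

A *norm observable operator model* (norm-OOM) expresses the probability of a finite sequence as the squared length of a state vector. Zhao and Jaeger [7] showed that, over a fixed finite alphabet, one inner product space $\mathcal D$ with one family of operators models every discrete-time process. Moreover, the process distributions correspond one-to-one to the unit vectors of a pointed convex cone in $\mathcal D$.

We give a shorter proof of this theorem, for the same space, cone and operators. The idea is to write down the inverse of the correspondence, which sends a vector to the lengths of the states it generates. A single estimate shows that these lengths represent the vector whenever it lies in the cone. Injectivity, surjectivity and pointedness then follow at once. The proof needs one monotone limit and the elementary inequalities of Euclidean space.

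The same idea also shows that the cone and the space $\mathcal D$ are complete.

## Contents

1. Introduction
2. An Overview of Norm-OOMs
3. The Representation Theorem
4. Comparison with Earlier Proofs
5. Conclusion and Future Work

Appendix A. Proofs

## 1 Introduction

*Observable operator models* [2] describe a stochastic process by attaching a linear operator to each symbol. Norm-OOMs, introduced in the report [7] and published in [8], read probabilities off as squared norms, so that negative values cannot occur. Their theory rests on the following three facts, valid for discrete-time processes over a fixed finite alphabet. Together we call them the *representation theorem*.

- There is an inner product space $\mathcal D$, with operators $\varphi_a$ that do not depend on the process, in which every process has a norm-OOM (Theorems 7, 8, 12 and 13 of [7]).
- The initial states of these models are exactly the unit vectors of a pointed convex cone $\mathcal D^+$, and each distribution has just one such state (Theorems 9–11 of [7]).
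- If the states of a process span a space of finite dimension $m$, the model can be written with $m\times m$ matrices (Subsection 3.2 of [7]).

The space $\mathcal D$ consists of equivalence classes of functions, and a distribution $P$ is sent to the class of $\sqrt P$. Once the space is built, the work lies in two questions:

**(P1)** *does every unit vector of $\mathcal D^+$ contain the square root of a distribution?*

**(P2)** *can it contain more than one?*

In [7] these are settled by separate arguments about representatives, before the operators are introduced on $\mathcal D$. We introduce the operators first. Every vector $u$ then comes with the function

$$\hat u(a_1\cdots a_n)=\|\varphi_{a_n}\cdots\varphi_{a_1}u\| ,$$

which involves no choice of representative. We show that $u$ is the class of $\hat u$ for every $u\in\mathcal D^+$, and that $\hat u=\sqrt P$ when $u$ is the class of $\sqrt P$. This answers both questions.

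Section 2 fixes the notation. Section 3 states the results. Section 4 compares the argument with earlier ones and records what is borrowed, and Section 5 concludes. The entire proof of the representation theorem is in Appendices A.1–A.3, which assume no result of [7] or of any other paper.

## 2 An Overview of Norm-OOMs

Throughout, $O$ is a finite nonempty alphabet. We write $O^n$ for the sequences of length $n$, $O^*$ for all finite sequences, and $\varepsilon$ for the empty one. For operators indexed by symbols and $\bar a=a_1\cdots a_n$, we put $\varphi_{\bar a}=\varphi_{a_n}\cdots\varphi_{a_1}$, with $\varphi_\varepsilon$ the identity. All definitions in this section follow [7].

### 2.1 Processes and their models

A process is identified with its *distribution*, that is, a function $P:O^*\to[0,\infty)$ with

$$P(\varepsilon)=1,\qquad P(\bar x)=\sum_{a\in O}P(\bar xa)\quad(\bar x\in O^*). \tag{2.1}$$

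Stationarity is not assumed.

**Definition 1** *A* norm-OOM *of $P$ is a triple $(V,\{\varphi_a\}_{a\in O},u_0)$, consisting of a real inner product space of any dimension, linear operators on it and a unit vector, such that*

$$\sum_{a\in O}\langle\varphi_au,\varphi_av\rangle=\langle u,v\rangle\qquad(u,v\in V) \tag{2.2}$$

*and $P(\bar a)=\|\varphi_{\bar a}u_0\|^2$ for all $\bar a\in O^*$. It is* standard *if $V$ is the Euclidean space $\mathbb R^m$, in which case* (2.2) *reads $\sum_a\varphi_a^{\mathsf T}\varphi_a=I_m$.*

### 2.2 The cone $\mathcal D_0^+$

For real functions $f,g$ on $O^*$ define

$$(l_af)(\bar x)=f(a\bar x),\qquad Q_n(f,g)=\sum_{\bar x\in O^n}f(\bar x)g(\bar x),\qquad q_n(f)=\sqrt{Q_n(f,f)} .$$

Then $(l_{\bar a}f)(\bar x)=f(\bar a\bar x)$. Let $\mathcal D_0^+$ be the set of functions satisfying

$$f(\bar x)\ \geqslant\ \Big(\sum_{a\in O}f^2(\bar xa)\Big)^{1/2}\qquad(\bar x\in O^*), \tag{2.3}$$

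and let $\mathcal D_0$ be its linear span. We call $f$ *conservative* if (2.3) is an equality for every $\bar x$. By (2.1), the square roots of distributions are exactly the conservative functions with $f(\varepsilon)=1$.

## 3 The Representation Theorem

We build the space and its operators in one step, then introduce the function $\hat u$, and finally read off the theorem.

### 3.1 The inner product space $\mathcal D$

**Theorem 1** (i) *$\mathcal D_0^+$ is a convex cone, and each $l_a$ maps it into itself.*

(ii) *The limit $Q(f,g)=\lim_nQ_n(f,g)$ exists for all $f,g\in\mathcal D_0$. The set $\mathcal N=\{f\in\mathcal D_0:Q(f,f)=0\}$ is a subspace, and $\langle[f],[g]\rangle=Q(f,g)$ is an inner product on $\mathcal D=\mathcal D_0/\mathcal N$. Here $[f]$ denotes the class of $f$.*

(iii) *The formula $\varphi_a[f]=[l_af]$ defines linear operators on $\mathcal D$ that satisfy* (2.2).

— Proved in Appendix A.1.

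We put $\mathcal D^+=\{[f]:f\in\mathcal D_0^+\}$. These are the space and cone of [7], where $\varphi_a$ is written $[l_a]$.

### 3.2 The amplitude of a vector

**Definition 2** *The* amplitude *of $u\in\mathcal D$ is the function $\hat u(\bar a)=\|\varphi_{\bar a}u\|$ on $O^*$.*

The next theorem is the core of the argument. It says that a vector of the cone has a least representative in $\mathcal D_0^+$, namely its amplitude.

**Theorem 2** (i) *For every $u\in\mathcal D$, the function $\hat u$ is conservative and $\hat u(\varepsilon)=\|u\|$.*

(ii) *If $u=[f]$ with $f\in\mathcal D_0^+$, then $\hat u\leqslant f$. If $f$ is conservative, then $\hat u=f$.*

(iii) *Every $u\in\mathcal D^+$ satisfies $u=[\hat u]$.*

— Proved in Appendix A.2.

### 3.3 Constructing norm-OOMs in the space $\mathcal D$

**Theorem 3** (Representation theorem, Zhao and Jaeger [7]) *Let $O$ be a finite alphabet.*

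(i) *For every distribution $P$, the triple $(\mathcal D,\{\varphi_a\}_{a\in O},[\sqrt P])$ is a norm-OOM of $P$.*

(ii) *The map $P\mapsto[\sqrt P]$ is a bijection from the distributions onto the unit vectors of $\mathcal D^+$. Its inverse is $u\mapsto\hat u^2$.*

(iii) *$\mathcal D^+$ is a convex cone that spans $\mathcal D$ and is invariant under every $\varphi_a$. It is pointed: $\mathcal D^+\cap(-\mathcal D^+)=\{0\}$.*

(iv) *If $\mathcal D_P=\operatorname{span}\{\varphi_{\bar a}[\sqrt P]:\bar a\in O^*\}$ has finite dimension $m$, then $P$ has a standard norm-OOM of dimension $m$.*

— Proved in Appendix A.3.

Some hypothesis is needed in (iv), since there are finite hidden Markov models with no finite-dimensional norm-OOM [5].

### 3.4 Completeness

The conclusion of [7] announces, without giving a proof, that $\mathcal D^+$ is complete. Amplitudes prove this, and the same for the whole space. The result plays no part in the proof of Theorem 3.

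**Theorem 4** *Both $\mathcal D^+$ and $\mathcal D$ are complete. In particular, $\mathcal D$ is a Hilbert space.*

— Proved in Appendix A.4.

## 4 Comparison with Earlier Proofs

**The original proof.** The closest work is [7]. The cone, the limit form, the quotient and the statement of Theorem 3 all come from there, and our Theorem 1 is a condensed version of that construction. The substantial change is that the identity (2.2) now drives the rest of the proof. In [7] it is the last property of $\mathcal D$ to be established, and it serves only to normalize the matrices.

| Step | In [7] | Here |
|---|---|---|
| Ambient space | An auxiliary space $\mathcal B$ (Theorem 6) | Not needed |
| Surjectivity | A second limit construction, a check that it yields a process, and a comparison of inner products (Theorem 9) | $u=[\hat u]$ |
| Pointedness | Monotonicity and subadditivity of the pseudo norm on representatives (Theorem 10) | $u$ and $-u$ have the same amplitude |
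| Injectivity | An equality-case analysis of the sequence $Q_n(f,g)$ (Theorem 11) | $\hat u$ depends only on $u$ |
| Probability formula | A separate computation (Theorem 12) | The equality case of $\hat u\leqslant f$ |

The function obtained by the second limit in Appendix A.5 of [7] coincides with our $\hat u$, and the bound $\hat u\leqslant f$ is used there as well. What we add is its definition on the quotient, as a list of state norms. With this definition its existence needs no proof, it is conservative by (2.2), and it is visibly an invariant of the class. One lemma therefore replaces four arguments. Our order also supplies the inclusion $l_a\mathcal N\subseteq\mathcal N$, which [7] uses without comment when passing to the quotient.

This comparison is with the report [7]. We have not checked it against the proofs in the journal version [8].

**Square roots of measures.** The number $Q(\sqrt P,\sqrt{P'})$ is the Hellinger affinity, as used by Kakutani [3]. Square roots of measures span a classical Hilbert space, described by Nelson [4]. Dutkay and Jorgensen [1, Section 4] equip that space, over infinite sequences, with isometries whose adjoints play the role of our $\varphi_a$. They also use the measure attached to a vector, which is the counterpart of $\hat u^2$.

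Those results offer another route to Theorems 3 and 4. It requires Kolmogorov's extension theorem, the Radon–Nikodym theorem, and a convergence theorem to identify the inner product with $\lim_n Q_n$. None of these is used here. The device of turning contractions into an isometry by taking a limit of norms is also classical [6].

**The tree model.** Bare existence of a norm-OOM is easy. On $\ell^2(O^*)$ take $u_0=e_\varepsilon$ and $\varphi_ae_{\bar x}=\sqrt{P(a|\bar x)}\,e_{\bar xa}$, choosing any conditional distribution when $P(\bar x)=0$. This is weaker than Theorem 3. The operators change with the process, the states always span an infinite-dimensional space, and nothing like (ii) or (iv) results.

## 5 Conclusion and Future Work

For processes over a finite alphabet, the representation theorem reduces to the construction of $\mathcal D$ and the identity $u=[\hat u]$ on its cone. We know of no simpler proof of the full statement.

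Theorem 3(iv) is stated only as a sufficient condition for a finite model. It would be useful to know for which processes $\dim\mathcal D_P$ equals the least dimension of a standard norm-OOM.

## A Proofs

### A.1 Proof of Theorem 1

(i) The right side of (2.3) is the Euclidean norm of the vector $(f(\bar xa))_{a\in O}$. Hence (2.3) is preserved by nonnegative multiples and, by the triangle inequality, by sums. Replacing $\bar x$ by $b\bar x$ shows that it is preserved by $l_b$.

(ii) Let $f\in\mathcal D_0^+$. Square (2.3) at $\bar x=\bar a\bar y$ and sum over $\bar y\in O^n$. This gives

$$f(\bar a)=q_0(l_{\bar a}f)\geqslant q_1(l_{\bar a}f)\geqslant q_2(l_{\bar a}f)\geqslant\cdots, \tag{A.1}$$

with equality throughout if $f$ is conservative. In particular $q_n(f)$ converges. By (i), the quantity

$$2Q_n(f,g)=q_n^2(f+g)-q_n^2(f)-q_n^2(g)$$

therefore converges for $f,g\in\mathcal D_0^+$, and by bilinearity for $f,g\in\mathcal D_0$. The limit $Q$ inherits bilinearity, symmetry, nonnegative definiteness and the Cauchy–Schwarz inequality from the $Q_n$. Thus $\mathcal N$ is the subspace of all $f$ with $Q(f,\cdot)=0$, and $Q$ descends to an inner product on $\mathcal D$.

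(iii) Sorting sequences by their first symbol gives $Q_{n+1}(f,g)=\sum_aQ_n(l_af,l_ag)$. Hence

$$Q(f,g)=\sum_{a\in O}Q(l_af,l_ag)\qquad(f,g\in\mathcal D_0).$$

Taking $g=f\in\mathcal N$ shows that $l_af\in\mathcal N$. So $\varphi_a$ is well defined, and the displayed identity is (2.2). ∎

### A.2 Proof of Theorem 2

(i) Applied to the vector $\varphi_{\bar x}u$, the identity (2.2) says that $\hat u^2(\bar x)=\sum_a\hat u^2(\bar xa)$. Also $\hat u\geqslant0$ and $\hat u(\varepsilon)=\|u\|$ by definition.

(ii) We have $\hat u(\bar a)=\|[l_{\bar a}f]\|=\lim_nq_n(l_{\bar a}f)$, so both claims are contained in (A.1).

(iii) Write $u=[f]$ with $f\in\mathcal D_0^+$. Since $0\leqslant\hat u\leqslant f$, we have $(f-\hat u)^2\leqslant f^2-\hat u^2$ pointwise. By (i) and (A.1), $\hat u$ lies in $\mathcal D_0^+$ and $q_n(\hat u)=\|u\|$ for every $n$. Summing over $O^n$,

$$q_n^2(f-\hat u)\ \leqslant\ q_n^2(f)-\|u\|^2\ \longrightarrow\ 0 .$$

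Therefore $[\hat u]=[f]=u$. ∎

### A.3 Proof of Theorem 3

(i) By Theorem 2(ii), the vector $[\sqrt P]$ has amplitude $\sqrt P$. This is the probability formula, and at $\varepsilon$ it gives $\|[\sqrt P]\|=1$. The identity (2.2) holds by Theorem 1(iii).

(ii) By (i), the map $u\mapsto\hat u^2$ sends $[\sqrt P]$ back to $P$. Conversely, let $u\in\mathcal D^+$ be a unit vector. Then $\hat u^2$ is a distribution by Theorem 2(i), and $[\hat u]=u$ by Theorem 2(iii).

(iii) Convexity, spanning and invariance pass from $\mathcal D_0^+$ to the quotient. If $u$ and $-u$ both lie in $\mathcal D^+$, they have the same amplitude. Theorem 2(iii) then gives $u=[\hat u]=-u$, so $u=0$.

(iv) The subspace $\mathcal D_P$ contains $[\sqrt P]$ and is invariant under every $\varphi_a$. Restrict the model in (i) to $\mathcal D_P$ and write it in an orthonormal basis. ∎

### A.4 Proof of Theorem 4

For $v,w\in\mathcal D$, the triangle inequality gives $|\hat v-\hat w|\leqslant\widehat{v-w}$ pointwise. With Theorem 2(i) and (A.1), this yields

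$$q_n(\hat v-\hat w)\leqslant\|v-w\|\qquad\text{for all }n. \tag{A.2}$$

Let $(u_k)$ be a Cauchy sequence in $\mathcal D$. By (A.2), the functions $\hat u_k$ converge pointwise. Their limit $g$ is conservative, because each equation in (2.3) involves finitely many values. Apply (A.2) to $u_k,u_j$, and let first $j$ and then $n$ tend to infinity. We obtain

$$\|[\hat u_k]-[g]\|\leqslant\sup_{j\geqslant k}\|u_k-u_j\| ,$$

so $[\hat u_k]\to[g]\in\mathcal D^+$. If all $u_k$ lie in $\mathcal D^+$, then $u_k=[\hat u_k]$. Hence $\mathcal D^+$ is complete.

For the whole space, take any $f\in\mathcal D_0$ and write $u=[f]=v-w$ with $v,w\in\mathcal D^+$. The function $h=\hat v-\hat w$ satisfies $[h]=u$ and $|h|\leqslant\hat u$. As in A.2,

$$q_n^2(\hat u-|h|)\leqslant\|u\|^2-q_n^2(h)\longrightarrow0 .$$

Also $q_n(|h|-|f|)\leqslant q_n(h-f)\to0$, and therefore $q_n(\hat u-|f|)\to0$. In particular, if $f\geqslant0$ then $[f]=[\hat u]$. So the class of every nonnegative function in $\mathcal D_0$ lies in $\mathcal D^+$. Applying this to the nonnegative function $\hat u-h$, we find that

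$$[\hat u]-u\in\mathcal D^+\qquad\text{for every }u\in\mathcal D .$$

For the Cauchy sequence above, $[\hat u_k]-u_k$ is thus a Cauchy sequence in $\mathcal D^+$, and so it converges. Since $[\hat u_k]$ converges too, so does $u_k$. ∎
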